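# Asymptotically Tight Approximation for Proportional Approval Voting by a Single Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Dudycz, Manurangsi, Marcinkowski and Sornat showed that the best polynomial time approximation ratio for Proportional Approval Voting (PAV) is α = 0.7965…, unless P = NP. Their algorithm must be told the committee size k. The greedy algorithm outputs one ranking that serves every size, but it provably misses α. We ask whether this trade-off is inherent.

For PAV it vanishes as k grows. We compute, in deterministic polynomial time, one ranking whose top k candidates form an (α − O(k^{−1/5}))-approximate committee for every k. For fractional committees there is no error term at all. In contrast, for the p-Geometric rule with any rational p ∈ [1/2, 1), polynomial time rankings stay a constant below the single-size threshold, even on large committees, unless P = NP.

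## 1 Introduction

The number of winners of an election is often unknown when the ballots are counted. A party orders its list before it learns how many seats it has won, and each reader of a list of proposals decides where to stop. The output must then be a *ranking*, whose first $k$ candidates form the committee $W_k$. Equivalently, the rule must be committee monotone. We study how much this requirement costs in approximation ratio.

**Thiele rules.** For non-increasing weights $\mathbf w=(w_1,w_2,\dots)$ with $w_1=1$, a voter with $j$ approved winners contributes $w_1+\dots+w_j$ to the score of a committee. PAV has $w_i=1/i$, and $p$-Geometric has $w_i=p^{i-1}$. Both sequences tend to zero and are *geometrically dominant*, that is, $w_iw_{i+2}\ge w_{i+1}^2$. For all such rules, Dudycz et al. [2020] proved that the approximation threshold for one given size is
$$\alpha_{\mathbf w}=\mathbb E[w_1+\dots+w_{\mathrm{Poi}(1)}].$$
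For PAV this is $\alpha=0.7965\ldots$, and they attain it by LP rounding. They also show that the ratio of the greedy algorithm for PAV is at most $2(1-e^{-1/2})=0.7869\ldots$. Their better algorithm thus gives up committee monotonicity. Was that necessary?

**Related works.** The greedy ranking is $(1-1/e)$-approximate at every size for all monotone submodular functions [Nemhauser et al., 1978]. This settles the question for $\mathbf w=(1,0,0,\dots)$, and it is the best polynomial time guarantee for PAV rankings that we know of. Bienkowski et al. [2026] obtain the ratio $1/1.373\approx0.728$ for monotone submodular functions, given optimal solutions of all sizes. Reverse Sequential PAV also yields a ranking, but has no constant ratio [Papasotiropoulos, 2026]. Proportionality of rankings was studied by Skowron et al. [2017].

For a single size, Barman et al. [2021] extended the result of Dudycz et al. beyond geometric dominance. Peters et al. [2026] combined the ratio $\alpha$ with proportionality by maximizing a Poisson-smoothed score, which we use as well.

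**Our contribution.** The answer depends on the rule. Let $\mathrm{OPT}_k$ be the best score of a committee of size $k$.

**Theorem 1.** *For PAV, a deterministic polynomial time algorithm outputs a ranking such that, simultaneously for all $k$,*
$$\mathrm{scr}(W_k)\ge\big(\alpha-O(k^{-1/5})\big)\,\mathrm{OPT}_k .$$
*The hidden constant is absolute.*

The bound is informative only for large $k$. There, the constant $\alpha$ cannot be raised unless P = NP, because the hardness result of Dudycz et al. applies and bounded sizes can be solved by enumeration.

**Theorem 2.** *For every rational $p\in[1/2,1)$ there is $\eta>0$ with the following property. Unless P = NP, there is no constant $k_0$ and polynomial time algorithm for $p$-Geometric whose ranking always satisfies $\mathrm{scr}(W_k)\ge(\alpha_{\mathbf w}-\eta)\,\mathrm{OPT}_k$ for all $k\ge k_0$.*

The weights $(1,\frac12,\frac13,\dots)$ and $(1,\frac12,\frac14,\dots)$ therefore lie on opposite sides. In particular, geometric dominance does not decide the question.

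Our algorithm solves one linear program over nested fractional committees and rounds it. The main work is to show that nesting costs this program nothing (Theorem 4). We buy seats in batches at geometrically falling prices and average over all shifts of the price grid. Shifted geometric grids are a standard tool in incremental approximation, see e.g. [Lin et al., 2010]. To avoid losing a constant factor, we tune the grid to $\alpha$ and let each voter's first weight depend on her future representation, through a fixed point.

**Organisation of the paper.** Section 2 fixes notation. Sections 3 and 4 prove Theorems 1 and 2.

## 2 Preliminaries

There are $n$ voters and a set $C$ of $m$ candidates, and voter $v$ approves $A_v\subseteq C$. We assume that every candidate is approved by someone, since the others can be ranked last. For $x\in[0,1]^C$, write $x(A)=\sum_{c\in A}x_c$ and $|x|=x(C)$. Let $y^+=\max(y,0)$.

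Until Section 4, scores are PAV scores. Let $H$ be the piecewise linear interpolation of the harmonic numbers, and let
$$\mathrm{LP}_k=\max\Big\{\sum_vH(y(A_v)):y\in[0,1]^C,\ |y|=k\Big\}\ \ge\ \mathrm{OPT}_k .$$
By concavity, $\mathrm{LP}_l\ge(l/k)\mathrm{LP}_k$ for $l\le k$. Define
$$\Phi(y)=\mathbb E[H(\mathrm{Poi}(y))]=\int_0^y\frac{1-e^{-t}}t\,dt,\qquad F(x)=\sum_v\Phi(x(A_v)).$$
The function $\Phi$ is increasing and concave, and $\alpha=\Phi(1)=0.796599\ldots$. Put $\kappa=\Phi'(1)=1-1/e$.

**Lemma 3** (Barman et al. [2021, Lemma 2.2]). *If $X$ is a sum of independent Bernoulli variables, then $\mathbb E[H(X)]\ge\Phi(\mathbb EX)$.*

## 3 Approximation Algorithm

A *chain* is a sequence $x^1\le\dots\le x^m$ in $[0,1]^C$ with $|x^k|=k$.

**Theorem 4.** *Every election has a chain with $F(x^k)\ge\alpha\,\mathrm{LP}_k$ for all $k$.*

*Proof of Theorem 1 from Theorem 4.* Approximate $\Phi$ on $[0,m]$, within $1/(nm)$, by a minimum $\tilde\Phi$ of polynomially many rational affine functions. Solve the linear program
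$$\text{maximize }\lambda\quad\text{over chains with}\quad\sum_v\tilde\Phi(x^k(A_v))\ge\lambda\,\mathrm{LP}_k\ \text{ for all }k.$$
Since $\mathrm{LP}_k\ge1$, the solution satisfies $F(x^k)\ge(\alpha-2/m)\mathrm{LP}_k$.

To round it, draw independent uniform $Y_c\in[0,1]$. For each $i\ge1$ with $i^5\le m$, let $S_i=\{c:Y_c\le x^{i^5}_c\}$, and let $G_i$ consist of the first $i^4$ greedy choices. Put $X_i=\mathrm{scr}(S_i\cup G_i)$ and $\mu_i=\mathbb EX_i$. Lemma 3 gives $\mu_i\ge F(x^{i^5})$.

Deleting one candidate from $S_i$ lowers $X_i$ by at most the last greedy gain, which is at most $\mathrm{scr}(G_i)/i^4\le\mu_i/i^4$. By submodularity, these losses sum to at most $X_i$. The Efron–Stein inequality bounds the variance by the expected sum of their squares, so $\mathrm{Var}\,X_i\le\mu_i^2/i^4$. Also $\mathrm{Var}|S_i|\le i^5$. Hence
$$Z=\sum_i i^2\Big[\big(X_i/\mu_i-1\big)^2+\big(|S_i|/i^5-1\big)^2\Big]$$
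has expectation at most $\sum_i(i^{-2}+i^{-3})<4$.

We find an outcome with $Z<4$ by conditional expectations, fixing for one candidate at a time the first set $S_i$, if any, that contains it. This requires only the joint distribution of the counts of two voters, which dynamic programming provides.

The resulting sets $S_i\cup G_i$ are nested. They have size at most $i^5+3i^4\le(i+1)^5$ and score at least $(1-2/i)\mu_i$. Output a ranking that has them as prefixes. For $k\ge32$, choose $i$ with $(i+1)^5\le k<(i+2)^5$. Then
$$\mathrm{scr}(W_k)\ge\Big(1-\frac2i\Big)\Big(\alpha-\frac2m\Big)\Big(\frac i{i+2}\Big)^5\mathrm{LP}_k=\big(\alpha-O(k^{-1/5})\big)\mathrm{LP}_k.\qquad\square$$

We now prove Theorem 4. Only existence is needed, so the construction does not have to be efficient.

### Step 1: Buying Seats at Falling Prices

Let $R$ solve $\kappa(e^R-1)/R=\alpha$, and put
$$q=e^{-R},\qquad r(\tau)=\kappa q^{\tau-1},\qquad\text{so that}\quad\int_0^1r(\tau)\,d\tau=\alpha .$$
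Numerically, $R=0.44599\ldots$, $q=0.64018\ldots$ and $r(0)\approx0.9874$. At time $t\in\mathbb R$, a seat costs $\pi(t)=nq^t$.

Voters value seats by modified weights. Let
$$b_1=1,\qquad b_2=q,\qquad b_j=1.31/j\quad(j\ge3).$$
For $a\in[0.86,1]$, let $h_a$ be the concave function with $h_a(0)=0$, slope $a$ on $(-\infty,1]$, and slope $b_j$ on $[j-1,j]$ for $j\ge2$. Let $g$ equal $1$ on $(-\infty,1]$, equal $0.86$ on $[11/8,\infty)$, and be linear in between.

A *trajectory* is a pair of bounded measurable functions $z,u$ on $\mathbb R$ such that:

- $z(t)=0$ for $t<0$, and $\Delta(t):=z(t)-z(t-1)\ge0$ for all $t$;
- $u(t)$ is a supergradient of $h_{a(t)}$ at $z(t)$, where
$$a(t)=g(\xi(t+1)),\qquad\xi(t)=\int_{-\infty}^t\min(\Delta(t'),1)\,dt'.\tag1$$

Here $z$ is a voter's representation and $u$ is her marginal weight. Her *waste* measures how much she overvalued earlier purchases:
$$\omega(t)=\sum_{i\ge1}\Delta(t-i)\big(q^iu(t-i)-u(t)\big)^+.$$
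Since $u\le1$, we have $\omega(t)=0$ whenever $u(t)\ge q$. In particular, this holds whenever $z(t)<2$.

**Lemma 5.** *For every $\varepsilon>0$ there is a step function $\mathbf z:\mathbb R\to[0,1]^C$ with the following properties. It equals $\mathbf 0$ for $t<0$, equals $\mathbf 1$ for large $t$, and satisfies $\mathbf z(t)\ge\mathbf z(t-1)$. Moreover, there are trajectories $(z_v,u_v)$ with $z_v(t)=\mathbf z(t)(A_v)$ such that $U_c(t)=\sum_{v:c\in A_v}u_v(t)$ satisfies*
$$U_c(t)\le\pi(t)+\varepsilon\ \text{ if }\mathbf z_c(t)<1,\qquad U_c(t)\ge\pi(t)-\varepsilon\ \text{ if }\mathbf z_c(t)>\mathbf z_c(t-1).$$

*Proof.* Fix an integer $t^*$ with $\pi(t^*-1)<b_{m+1}$, and split $[0,t^*)$ into cells of length $1/N$. Consider all functions $\mathbf z$ that are constant on cells, equal to $\mathbf 0$ before time $0$, and equal to $\mathbf 1$ from $t^*$ on. They form a finite-dimensional cube. Define $a_v$ by (1), using $\Delta^+$ in place of $\Delta$. It depends continuously on $\mathbf z$.

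To the cell with left endpoint $t$, assign the set of maximizers of
$$\sum_vh_{a_v(t)}(y(A_v))-\pi(t)|y|\qquad\text{subject to }\mathbf z(t-1)\le y\le\mathbf 1 .$$
These sets are non-empty and convex, and by Berge's maximum theorem the correspondence has a closed graph. Kakutani's theorem gives a fixed point. By the choice of $t^*$, it equals $\mathbf 1$ from $t^*-1$ on.

At the left endpoints of cells, the optimality conditions provide the required supergradients with $\varepsilon=0$. Within a cell, $\pi$ and $a_v$ change by $O(1/N)$, so we take the nearest supergradient and let $N$ be large. For $t<0$ we have $U_c(t)\le n\le\pi(t)$. For $t\ge t^*$ both conditions are vacuous. $\square$

**Lemma 6.** *For all $t$ and all $y\in[0,1]^C$,*
$$\sum_v\big[u_v(t)\big(y(A_v)-z_v(t)\big)-\omega_v(t)\big]\le\pi(t)\big(|y|-|\mathbf z(t)|\big)+m\varepsilon .$$

*Proof.* We must bound $\sum_c(U_c(t)-\pi(t))(y_c-\mathbf z_c(t))$ by $\sum_v\omega_v(t)+m\varepsilon$. If $U_c(t)\ge\pi(t)$, the term of $c$ is at most $\varepsilon$. Otherwise it is at most $\mathbf z_c(t)(\pi(t)-U_c(t))$.

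Split $\mathbf z_c(t)$ into its increments at the times $t-i$, $i\ge0$. For a positive increment, $\pi(t)=q^i\pi(t-i)\le q^iU_c(t-i)+\varepsilon$. Hence
$$\pi(t)-U_c(t)\le\varepsilon+\sum_{v:c\in A_v}\big(q^iu_v(t-i)-u_v(t)\big)^+.$$
Multiply by the increment and sum over $i$ and $c$. $\square$

The core of the proof is a statement about one voter.

**Lemma 7.** *Fix a trajectory and a time $T$, and let $x=\int_{T-1}^Tz(t)\,dt$. For every real $o\ge0$,*
$$\Phi(x)+\int_0^1r(\tau)\,\big[u\cdot(o-z)-\omega\big](T-\tau)\,d\tau\ \ge\ \alpha H(o).\tag2$$

*Proof of Theorem 4 from Lemma 7.* The vector $\mathbf x(T)=\int_{T-1}^T\mathbf z(t)\,dt$ is continuous and non-decreasing in $T$, and it goes from $\mathbf 0$ to $\mathbf 1$. Given $k$, choose $T$ with $|\mathbf x(T)|=k$, and let $y$ attain $\mathrm{LP}_k$.

Apply Lemma 6 at $t=T-\tau$, multiply by $r(\tau)$, and integrate over $\tau\in[0,1]$. The product $r(\tau)\pi(T-\tau)$ does not depend on $\tau$, so the price term integrates to zero. Summing (2) over the voters, with $o=y(A_v)$, now gives $F(\mathbf x(T))\ge\alpha\mathrm{LP}_k-m\varepsilon$. The set of chains is compact, so we may let $\varepsilon\to0$. $\square$

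The left side of (2) is affine in $o$, so it suffices to prove Lemma 7 for integer $o$.

### Step 2: Bounding the Waste

Let $L_0=0$, $L_1=1$, $L_2=2q$, and $L_y=1.1+0.38\ln y$ for integers $y\ge3$. Define
$$V(u)=\max_{y\in\mathbb Z_{\ge0}}(qL_y-uy).$$
Let $V^*$ be the same maximum with $L_1$ replaced by $0.86$. Let $\omega^*(t)$ be the waste computed with $\min(u(t-1),0.86)$ in place of $u(t-1)$.

**Lemma 8.** *We have $\omega(t)\le V(u(t))$ and $\omega^*(t)\le V^*(u(t))$.*

*Proof.* We first check that
$$qL_{y'}+(y-y')b_{\lceil y\rceil}\le L_y\tag3$$
for integers $0\le y'<y$. This is immediate if $y\le2$ or $y'=0$, so let $y\ge3$.

- If $y'=1$, it reads $q+0.21\le0.38\ln y+1.31/y$. The right side is smallest at $y=3$ or $y=4$, where it exceeds $0.854$.
- If $y'\ge2$, put $B=1.1+0.38\ln y'\ge L_{y'}$. It suffices that $1.31(1-y'/y)-0.38\ln(y/y')\le(1-q)B$. The left side is at most $0.93-0.38\ln(1.31/0.38)<0.46$, and the right side exceeds $0.49$.

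Interpolate $L$ linearly. Then (3) holds for all real $0\le y'\le y$ with $y>0$, since it is affine on each cell of the integer grid and $b_j$ is decreasing.

Write $u=u(t)$, and keep only the positive terms of $\omega(t)$. Let $y_i$ be the sum of the kept increments $\Delta(t-l)$ with $l\ge i$. Since $y_i\le z(t-i)$, we have $u(t-i)\le b_{\lceil y_i\rceil}$ whenever $y_i>0$. Downward induction with (3) gives
$$\sum_{\text{kept }l\ge i}q^{l-i}\Delta(t-l)u(t-l)\le L_{y_i}.$$
Hence $\omega(t)\le qL_{y_1}-uy_1\le V(u)$.

If $y_1\ge2$, this also proves the claim for $\omega^*$. If $y_1\le1$, then $\omega^*(t)\le(0.86q-u)^+$. If $1<y_1<2$, then $u(t-1)\le q$, so $\omega^*(t)\le(2q^2-2u)^+$. Both bounds are at most $V^*(u)$. $\square$

Maximizing $q(1.1+0.38\ln y)-b_jy$ over real $y$ gives
$$V^*(b_j)\le V(b_j)\le0.052+0.2433\ln j\qquad(j\ge3).\tag4$$

We compare the waste with two quantities. The first is
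$$M(z,u)=\min_{o\in\mathbb Z,\ o\ge2}\big[\Phi(z)/\alpha+u(o-z)-H(o)\big].$$
The second is the piecewise linear function $G$ on $[1,\infty)$ with $G(1)=0$ and slope $d_j=\Phi'(j-1)/r(0)$ on $[j-1,j]$. Here $d_2=q$, $d_3>0.437$, $d_4>0.320$ and $d_5>0.248$.

**Lemma 9.** *Let $z\ge2$, and let $u$ be a supergradient of $h_a$ at $z$. Then*

*(i) $M(z,u)\ge V^*(u)+0.04$ and $M(z,u)\ge0.13$;*

*(ii) $(z-1)u+V(u)\le G(z)$.*

*Proof.* The pairs $(z,u)$ form a staircase, and the slack of each inequality is concave along each of its segments. It therefore suffices to check the corners. These are $(2,q)$ and, for $j\ge3$, the points $(j-1,b_j)$ and $(j,b_j)$. At $(2,q)$ we have $M>0.156$ and $V=V^*=0$, so all claims hold there.

(i) At $u=b_j$, the minimum defining $M$ is attained at $o=\lfloor j/1.31\rfloor$. Table 1 covers $j\le14$. In that range, the maximum defining $V^*$ is attained at $y=1$ for $j\le4$, at $y=2$ for $5\le j\le8$, and at $y=3$ afterwards.

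| $j$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $M\ge$ | .156 | .286 | .374 | .444 | .503 | .553 | .593 | .627 | .659 | .687 | .712 | .734 |
| $V^*\le$ | .114 | .224 | .296 | .384 | .446 | .493 | .535 | .579 | .615 | .645 | .670 | .691 |

*Table 1: Bounds at $u=b_j$, valid for both $z=j-1$ and $z=j$.*

For $j\ge15$ we have $\Phi(j)-\Phi(j-1)\le\ln\frac j{j-1}\le\alpha b_j$, so $z=j$ is the worse corner. Let $\gamma$ be Euler's constant. We use $\Phi(j)\ge\ln j+\gamma$ and the bound $H(o)\le\ln(o+\frac12)+\gamma+\frac1{24o^2}$ of DeTemple [1993]. Since $o\ge11$ and $\ln(o+\frac12)-ou\le\ln\frac1u-1+\frac u2$, we get
$$M\ge\frac{\ln j+\gamma}\alpha-1.31-\Big(\ln\frac j{1.31}-1+\frac{0.655}j+\gamma+0.0004\Big)\ge0.063+0.2553\ln j .$$
By (4), $M-V^*\ge0.011+0.012\ln15>0.04$.

(ii) At corners with $z\le4$ we have $u\ge b_5$ and $V(u)=q-u$. The claim becomes $q+(z-2)u\le G(z)$, which follows from $b_3<d_3$ and $2b_4<d_3+d_4$.

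At corners with $z\ge5$, (4) bounds the left side by $1.31(1-1/z)+0.052+0.2433\ln(z+1)$. At $z=5$ this is less than $1.54<G(5)$. From $z$ to $z+1$ it grows by less than $1/(2z)<d_{z+1}$. $\square$

### Step 3: Proof of Lemma 7 for $o\in\{0,1\}$

These cases can hold with equality, so we use a rearrangement argument that loses nothing. Let $\beta=r$ on $[0,1]$ and $\beta=\Phi'$ on $[1,\infty)$. This function is continuous and decreasing. For all $y,l\ge0$ it satisfies
$$\beta(y+l)\ge q^l\beta(y),\qquad\int_0^y\beta\le\Phi(y).\tag5$$

To see this, note that $\Phi'(y)=\int_0^1e^{-yt}dt$ is log-convex and $-\Phi''(1)/\Phi'(1)<0.42<R$. This gives the first inequality. On $[0,1]$, the function $\ln(\Phi'/r)$ is convex, positive at $0$ and zero at $1$. So $\Phi'-r$ can change sign there only from positive to negative. Its integral over $[0,1]$ is zero, which gives the second inequality.

For integers $j\ge1$ and $\tau\in[0,1)$, put
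$$\theta(j-1+\tau)=\min\big(1,(z(T-\tau)-j+1)^+\big).$$
Then $0\le\theta\le1$ and $\int_0^\infty\theta=x$.

Whenever $z\ge1$, we have $(z-1)u+\omega\le G(z)$. This is an equality for $z<2$, and it follows from Lemmas 8 and 9(ii) for $z\ge2$. Moreover, $r(\tau)d_j=q^\tau\beta(j-1)\le\beta(j-1+\tau)$. Therefore
$$\int_{\{\tau\in[0,1]:\ z(T-\tau)\ge1\}}r(\tau)\,[(z-1)u+\omega](T-\tau)\,d\tau\le\int_1^\infty\beta\theta .\tag6$$

**The case $o=0$.** By (6) and $u\le1$, the integral in (2) is at least $-\int_0^\infty\beta\theta$. Since $\beta$ is decreasing, this is at least $-\int_0^x\beta\ge-\Phi(x)$.

**The case $o=1$.** We first show that lowering the first weight is harmless:
$$r(\tau)\,a(T-\tau)\ge\min(\beta(\tau),\beta(x)).\tag7$$
Since $\xi(T)\le x$ and $\xi$ is 1-Lipschitz, $a(T-\tau)\ge g(x+1-\tau)$. If $x\le\tau$, this equals $1$ and (7) holds.

Otherwise, observe that $\kappa g\ge\Phi'$ on $[1,\infty)$, because $\Phi'$ is convex and decreasing and $\Phi'(11/8)<0.5434<0.86\kappa$. Thus $r(\tau)a(T-\tau)\ge q^{\tau-1}\beta(x+1-\tau)\ge\beta(x)$ by (5).

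When $z<1$ we have $u=a$ and $\omega=0$. By (6) and (7), the integral in (2) is therefore at least
$$\int_0^1\min(\beta,\beta(x))(1-\theta)-\int_1^\infty\beta\theta .$$
Add $\beta(x)\big(\int_0^\infty\theta-x\big)=0$ and minimize pointwise over $\theta\in[0,1]$. This gives the lower bound
$$\int_0^1\min(\beta,\beta(x))-\int_1^\infty(\beta-\beta(x))^+-x\beta(x)\ =\ \alpha-\int_0^x\beta\ \ge\ \alpha-\Phi(x),$$
as required.

### Step 4: Proof of Lemma 7 for $o\ge2$

Here the lowered first weight pays off, because it reduces the waste. Write $t=T-1+\sigma$ with $\sigma\in[0,1]$, and let
$$\rho(\sigma)=r(1-\sigma)/\alpha=(\kappa/\alpha)e^{R\sigma}.$$
This is a probability density on $[0,1]$. All integrals in this step are over $\sigma\in[0,1]$.

**Removing the average.** The function $(y+2)\Phi'(y)$ decreases from the value $2$, since its derivative is $((y^2+2y+2)e^{-y}-2)/y^2\le0$. So $\Phi(y)$ is a concave function of $\ln(y+2)$, with slope in $(0,2]$.

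Jensen's inequality gives $\int\rho\ln\frac{z+2}{(x+2)\rho}\le0$. Also,
$$\int\rho\ln\rho=\ln\frac\kappa\alpha+\frac R{1-q}-1<0.0083 .$$
Taking the tangent at $\ln(x+2)$, we obtain $\int\rho\,\Phi(z)\le\Phi(x)+0.0166$. Since $0.0166/\alpha<0.021$, it suffices to prove
$$\int\rho\,S\ge0.021,\qquad\text{where }S=\Phi(z)/\alpha+u(o-z)-\omega-H(o).\tag8$$

**Controlling the first weight.** Put
$$\zeta(t)=\sum_{i\ge0}\min(\Delta(t-i),1),\qquad\delta=\int(2-\zeta)^+ .$$
Then $\xi(T)=\int\zeta\ge2-\delta$, and hence $\xi(t)\ge1+\sigma-\delta$. Since $a(t-1)=g(\xi(t))$ and $0.14q<0.09$,
$$q\,\big(a(t-1)-0.86\big)\le E(\sigma):=0.09\min\Big(1,\big(1-\tfrac83(\sigma-\delta)\big)^+\Big).$$
The inequality $u(t-1)>0.86$ requires $z(t-1)\le1$. It follows that $\omega\le\omega^*+E$.

**A pointwise bound.** We claim that
$$S\ge0.04-E+(0.09+E/2)(2-\zeta)^+ .\tag9$$
If $z<2$, then $\omega=0$ and $u>1/2$, so the worst integer $o\ge2$ is $o=2$. There are four cases.

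- *$z<1$.* Then $S\ge z+0.86(2-z)-1.5\ge0.22$. The right side of (9) is at most $0.22$.
- *$1\le z<2$.* By concavity, $S\ge\Phi(z)/\alpha+q(2-z)-1.5\ge0.14$. Since $\zeta\ge1$, the right side is at most $0.13$.
- *$z\ge2$ and $\zeta\ge2$.* Lemmas 8 and 9(i) give $S\ge0.04-E$.
- *$z\ge2$ and $\zeta<2$.* Exactly one increment $\Delta(t-i)$ is at least $1$, and the others sum to $\zeta-1<1$.

In the last case, the large increment causes no waste. This is clear if $i=0$. If $i\ge1$, let $j=\lfloor z(t)\rfloor$. Then $z(t-i)>j-1$, so $q^iu(t-i)\le qb_j\le b_{j+1}\le u(t)$. Each unit of the other increments causes waste at most $(0.86q-u)^++E\le V^*(u)+E$. By Lemma 9(i),
$$S\ge M-(\zeta-1)(V^*+E)\ge(\zeta-1)(0.04-E)+0.13(2-\zeta),$$
which implies (9).

**Integration.** Since $\rho$ is increasing and $E$ is non-increasing, Chebyshev's integral inequality gives $\int\rho E\le\int E\le0.09(\delta+3/16)$.

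Next consider $\rho\cdot(0.09+E/2)$, extended by the same formulas to all $\sigma\ge0$. For $\sigma\le\delta$ it is at least $0.135\kappa/\alpha>0.107$. For $\sigma\ge\delta+3/8$ it is at least $0.09\rho(\delta+3/8)\ge0.084+0.037\delta$. In between it is log-concave, so it is at least the smaller of these two bounds. Integrating (9) gives
$$\int\rho S\ \ge\ 0.04-0.09\Big(\delta+\frac3{16}\Big)+\delta\min(0.107,\ 0.084+0.037\delta)\ \ge\ 0.023125-\frac{0.006^2}{4\cdot0.037}\ >\ 0.022 .$$
This proves (8), and with it Lemma 7 and Theorem 4. $\square$

## 4 Hardness of Approximation

Fix a rational $p\in[1/2,1)$ and put $s=1-p$. A voter with $j$ approved winners now contributes $(1-p^j)/s$. Let
$$\Psi(y)=\frac{1-e^{-sy}}s,\qquad\alpha_p=\Psi(1),\qquad\varphi=1+p+p^2 .$$
Then $\alpha_p$ is the threshold $\alpha_{\mathbf w}$ of the rule. We start from the following multi-size form of the theorem of Feige [1998].

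**Theorem 10** (Feige, Lovász and Tetali [2004]). *For all $c_0,\varepsilon>0$, given a set system and an integer $t$, it is NP-hard to distinguish two cases.*

- *(Yes) Some $t$ sets partition the universe.*
- *(No) For every $j\le c_0t$, any $j$ sets cover at most a $1-(1-1/t)^j+\varepsilon$ fraction of the universe.*

In our reduction, a short prefix must spend almost all its seats on one group of voters. A long prefix represents this group three times anyway, so those seats become a loss.

### 4.1 Auxiliary Lemmas

**Lemma 11.** $\Psi(4)-\alpha_p\varphi<e^{-2s}$.

*Proof.* We have $\Psi(4)=\alpha_p(1+e^{-s}+e^{-2s}+e^{-3s})$. Hence $e^{2s}(\Psi(4)-\alpha_p\varphi)=sP(s)+Q(s)$, where
$$P(s)=(1-e^{-s})\big(1+(2-s)e^s\big)\int_0^1ye^{sy}\,dy,\qquad Q(s)=\int_1^2e^{-sy}\,dy .$$
On $[0,1/2]$, the function $P$ is increasing, and $Q$ is convex with $Q(0)=1$. Moreover, $\frac12P(\frac12)+Q(\frac12)=0.957\ldots$. Therefore $sP(s)+Q(s)\le1-2s+2s\cdot0.96<1$. $\square$

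**Lemma 12.** *Suppose that $e^{-sc_0}\le\varepsilon$ and that $t$ is sufficiently large in terms of $c_0$ and $\varepsilon$. In the No case, fix any $j$ sets, and let $X$ count those that contain a uniformly random point. Then $\mathbb E[p^X]\ge e^{-sj/t}-2\varepsilon$.*

*Proof.* For $j>c_0t$ the bound is trivial. Otherwise, keep each set independently with probability $s$. The expected uncovered fraction is $\mathbb E[p^X]$, and it is at least
$$\mathbb E\big[(1-1/t)^{\mathrm{Bin}(j,s)}\big]-\varepsilon=(1-s/t)^j-\varepsilon\ge e^{-sj/t}-2\varepsilon.\qquad\square$$

### 4.2 The Reduction and Proof of Theorem 2

By Lemma 11, the inequality $D\Psi(3+b)-e^{-s}b<D\alpha_p\varphi$ holds at $D=e^s$ and $b=1$. By continuity, it holds for some rational $D\in[e^s,e^{2s}]$ and some $b=\bar b\in(0,1)$.

For this $D$, the function $D\Psi(3+b)-e^{-s}b$ is non-increasing for $b\ge0$. The function $D\Psi(b)+1-b$ is strictly increasing on $[0,1]$. So there is $\nu>0$ with
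$$D\Psi(b)+1-b\le D\alpha_p-\nu\qquad(0\le b\le\bar b),\tag{10}$$
$$D\Psi(3+b)-e^{-s}b\le D\alpha_p\varphi-\nu\qquad(b\ge\bar b).\tag{11}$$

Choose an integer $K\ge\max(3,12D/\nu)$. Then choose $\varepsilon$ with $(2K+8D)\varepsilon/s\le\nu/4$, and $c_0$ as in Lemma 12. Set
$$\eta=\frac{\nu}{3(K+D\varphi)}.$$
Instances with bounded $t$ can be solved by enumeration. We may therefore assume that $t\ge k_0$ and that Lemma 12 applies.

The candidates are $K+1$ disjoint copies $C_0,\dots,C_K$ of the family of sets. There are two kinds of voters.

- For each $i\in\{1,\dots,K\}$ there is a group of total weight $1$. A random member picks a uniform point and approves the sets of $C_i$ that contain it.
- There is a special group of total weight $D$. A random member picks three distinct indices $i,j,l\in\{1,\dots,K\}$ uniformly. In each of $C_0,C_i,C_j,C_l$, she approves the sets that contain an independently chosen uniform point.

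There are polynomially many voter types, and their weights can be realized by polynomially many unweighted voters.

**Completeness.** In the Yes case, the partition in $C_0$ shows that $\mathrm{OPT}_t\ge D$. The partitions in $C_1,\dots,C_K$ show that $\mathrm{OPT}_{Kt}\ge K+D\varphi$. A ranking with ratio $\alpha_p-\eta$ at both sizes therefore satisfies
$$\mathrm{scr}(W_t)\ge\alpha_pD-\nu/3\qquad\text{and}\qquad\mathrm{scr}(W_{Kt})\ge\alpha_p(K+D\varphi)-\nu/3.\tag{12}$$

**Soundness.** In the No case, consider a committee with $bt$ members in $C_0$ and $Yt$ members elsewhere. Apply Lemma 12 to each copy. For a special voter with given indices, the expectation of $p^X$ factors over her four copies, so the error is at most $8\varepsilon$. By concavity of $\Psi$, the score is at most
$$K\Psi(Y/K)+D\Psi(b+3Y/K)+\nu/4.\tag{13}$$

Now take any ranking. Suppose first that $W_t$ has $b\le\bar b$. Then $Y=1-b$, and since $\Psi'\le1$, (13) and (10) give
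$$\mathrm{scr}(W_t)\le1-b+D\Psi(b)+3D/K+\nu/4\le\alpha_pD-\nu/2 .$$

Otherwise $W_{Kt}$, which contains $W_t$, has $b>\bar b$ and $Y=K-b$. The tangent to $\Psi$ at $1$ gives $K\Psi(1-b/K)\le K\alpha_p-e^{-s}b$. Then (13) and (11) give
$$\mathrm{scr}(W_{Kt})\le\alpha_p(K+D\varphi)-3\nu/4 .$$

In both cases, one of the inequalities in (12) fails by a constant margin. The two scores thus distinguish Yes from No, which proves Theorem 2. $\square$

## 5 Conclusion

For large committees, PAV can be approximated as well without knowing the committee size as with it. Unless P = NP, the same is false for $p$-Geometric with rational $p\in[1/2,1)$. Two questions remain.

**Small committees.** Theorem 4 is exact at every size, and the $O(k^{-1/5})$ loss comes from rounding. We do not know whether it can be removed. It does disappear in expectation in approval-based apportionment [Brill et al., 2020], where voters approve parties that may receive any number of seats. Apply Theorem 4 with enough copies of each party, put $x^0=\mathbf 0$, and draw the party of seat $k$ independently from the distribution $x^k-x^{k-1}$. By Lemma 3, the first $k$ seats have expected score at least $\alpha\,\mathrm{OPT}_k$, for every $k$ up to any prescribed house size.

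**Other Thiele rules.** Which sequences $\mathbf w$ admit polynomial time rankings with asymptotic ratio $\alpha_{\mathbf w}$? Our results leave open the Sainte-Laguë weights and $p$-Geometric with $0<p<1/2$. The best ratio of a ranking for $p\ge1/2$ is also undetermined.
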